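# A Trade-Off between Complementarity and Lifting in Affine Formulations of Nonconvex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Mitchell and Pang showed that a nonconvex quadratic program (QP), bounded or not, can be resolved by linear programs with linear complementarity constraints (LPCCs) that have linearly many complementary pairs. This paper proves unconditional lower bounds on that number. We consider formulations whose coefficients, including those of the constraint matrix, are affine functions of the QP data. The part that does not involve the data may have any number of variables and convex constraints. For QPs with $n$ variables and $m=3n/2$ constraints, deciding unboundedness requires $0.528m$ pairs for large $n$ if the data occupy $o(n^2/\log^2 n)$ rows and columns. For simply constrained QPs, we assume that the data enter through $o(n/\log n)$ matrix-vector products. Concave box-constrained QPs then require $(1-o(1))n$ pairs, which is asymptotically exact. General box-constrained QPs require $1.04n$ pairs, and deciding unboundedness of nonnegatively constrained copositive QPs requires $0.528n$. The same bounds hold for binary variables. Both restrictions are sharp up to their logarithmic factors: with $O(n^2)$ data-dependent rows and columns, or $n+1$ products, respectively, one convex program suffices.

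## 1 Introduction

There are two standard ways to linearize a nonconvex quadratic objective exactly. The first passes to the Karush-Kuhn-Tucker (KKT) conditions, on which the objective is linear [8]. It needs few variables, but it introduces a disjunction for every constraint. Hu, Mitchell and Pang [11] extended this approach to QPs that may be unbounded, and mixed integer versions of it are used in computation [19]. The second way lifts the problem to the space of products $x_ix_j$ [4, 16]. It needs no disjunction, but it multiplies the data by quadratically many variables that range over a complicated convex set.

Can a formulation be economical in both respects? The question matters for the method of [11], whose master problem searches over one binary variable per complementary pair. We give a negative answer for formulations that depend affinely on the data.

Two measures of lifting are used, both defined in Section 2. The *width* counts the rows and columns that contain data. The *multiplicity* counts the vectors to which the Hessian is applied. The table gives our bounds for large $n$.

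| Task | Restriction | Pairs used in [11] | Pairs necessary |
|---|---|---|---|
| Unboundedness, $m=3n/2$ constraints | width $o(n^2/\log^2 n)$ | $2m$ | $0.528m$ |
| Optimal value, concave QP on a box | multiplicity $o(n/\log n)$ | $n$ | $(1-o(1))n$ |
| Optimal value, any QP on a box | multiplicity $o(n/\log n)$ | $2n$ | $1.04n$ |
| Unboundedness, copositive QP on $\mathbb R^n_+$ | multiplicity $o(n/\log n)$ | $2n$ | $0.528n$ |

The formulations of [11] have width $O(n+m)$ and, in the last three cases, multiplicity at most 2. They therefore lie well inside these restrictions. The second row shows that the second-order cuts of order 1 in [11] give an asymptotically optimal formulation of concave problems. The third row separates continuous from binary quadratic programming. One binary variable per coordinate suffices for the latter with a single matrix-vector product [9], but it does not suffice for the former.

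The closest earlier results concern mixed integer extended formulations. Cevallos, Weltge and Zenklusen [5] proved that such a formulation of the cut polytope has exponential size or $\Omega(n/\log n)$ integer variables. Schade, Sinha and Weltge [18] obtained related bounds for stable set and knapsack. These works build on the theory of extension complexity; see [7], and [17] for recent advances. In that theory the feasible region is fixed and only the objective varies. It does not cover a KKT formulation, which has the Hessian in its constraint matrix. The midpoint argument of [12] likewise concerns the representation of a fixed set.

Input-dependent constraints appear in [15], which studies the size of linear programs that depend monotonically on Boolean inputs. Counting matrix-vector products is familiar from oracle complexity [3], but a formulation is not limited to evaluating products: it can solve equations in them. Finally, complexity hypotheses do not yield our bounds, because we place no limit on the size or tractability of the data-independent constraints. We know of no earlier lower bound on the number of disjunctions in this setting.

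Section 2 defines the model and shows why the restrictions are needed. Section 3 proves a comparison principle for the set of instances that one convex program accepts. Section 4 derives a general lower bound from it. Sections 5 and 6 apply that bound to general and to simply constrained QPs, and Section 7 concludes.

## 2 Preliminary Discussion

Consider the feasible QP

$$\text{minimize}\quad q(x)\equiv\tfrac12x^TQx+c^Tx\qquad\text{subject to}\quad Ax\le b, \tag{1}$$

where $Q$ is symmetric of order $n$ and $A$ has $m$ rows. Its feasible set is $X$, and its recession cone is $\mathcal D\equiv\{d:Ad\le0\}$. We write $\mathbf 1$ for a vector of ones and $\|\cdot\|$ for the Euclidean norm. Logarithms have base 2 unless marked otherwise.

Let $\omega$ collect the data of an instance. A *piece* is a convex program

$$\text{minimize}\quad o^T(z,w,y)\qquad\text{subject to}\quad (z,w,y)\in K,\quad w=M(\omega)z. \tag{2}$$

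Here $M(\omega)$ is a matrix whose entries are affine in $\omega$. The vector $o$ and the closed convex set $K$ do not depend on $\omega$. The *width* of the piece is $\dim z+\dim w$. The dimension of $y$ and the description of $K$ are unrestricted.

When the feasible set of the QP is fixed, we take $\omega=(Q,c)$. A piece then has *multiplicity* $k$ if

$$z=(x^i,t_i)_{i=1}^k\qquad\text{and}\qquad M(\omega)z=(Qx^i+t_ic,\;c^Tx^i)_{i=1}^k .$$

The vectors $x^i$ need not represent feasible points of the QP.

A *formulation* is a finite list of pieces. Its value is the least of their infima, and its width or multiplicity is the largest among them. It *computes the optimal value* on a class of QPs if its value equals that of the QP for every member. It *decides unboundedness* on a class if its value is negative exactly for the members that are unbounded below. Asymptotic statements refer to a sequence of formulations indexed by $n$, which need not be computable.

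An LPCC with $p$ complementary pairs and coefficients affine in $\omega$ is a formulation with $2^p$ pieces. To see this, let $z$ consist of a variable fixed at 1 and the variables that have a data-dependent coefficient. Let $w$ have one entry for each row that contains data, the objective included. The same applies to a mixed integer program with $p$ binary variables. A lower bound $P$ on the number of pieces thus gives $p\ge\log P$.

The following known facts provide the upper bounds against which our results are measured.

**Proposition 1.**

(a) [6] The QP (1) is bounded below if and only if $Q$ is copositive on $\mathcal D$ and $(c+Qx)^Td\ge0$ whenever $x\in X$, $d\in\mathcal D$ and $d^TQd=0$.

(b) [11, Theorem 3] On the feasible QPs with $\mathcal D\subseteq\mathbb R^n_+$, unboundedness is decided by the LPCC

$$\begin{array}{ll}\text{minimize}&-t\\ \text{subject to}&c+Qx+A^T\xi+t\mathbf 1=0,\quad Qd+A^T(\lambda-\mu)+s\mathbf 1=0,\\ &0\le b-Ax\perp\xi+\mu,\quad 0\le-Ad\perp\xi+\lambda+\mu,\\ &\xi,\lambda,\mu,s\ge0,\quad \mathbf 1^Td\ge1.\end{array}\tag{3}$$

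It has $2m$ pairs and width $O(n+m)$.

(c) [8], [11, Section 6.1] For $X=[0,1]^n$, the optimal value is computed by the LPCC

$$\begin{array}{ll}\text{minimize}&\tfrac12(c^Tx-\mathbf 1^Ty)\\ \text{subject to}&0\le x\perp c+Qx+y\ge0,\quad 0\le y\perp\mathbf 1-x\ge0.\end{array}\tag{4}$$

It has multiplicity 1, and only $3^n$ of its pieces are needed. If all $q_{ii}\le0$, its $2n$ complementarity conditions can be replaced by the $n$ conditions $x+y\perp(c+Qx+y)+(\mathbf 1-x)$.

(d) [11, Section 6.3] For $X=\mathbb R^n_+$ and copositive $Q$, unboundedness is decided by an LPCC with $2n$ pairs and multiplicity 2. □

### 2.1 Some insights

Some restriction on lifting is necessary. The next statement uses the standard liftings of [4, 16].

**Proposition 2.** One piece suffices for each of the following tasks:

(a) computing the optimal value for $X=[0,1]^n$, with multiplicity $n+1$ (on concave QPs the piece can be a linear program);

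(b) deciding unboundedness for $X=\mathbb R^n_+$ and copositive $Q$, with multiplicity $n$;

(c) deciding unboundedness of all feasible QPs (1), with width $O((n+m)^2)$.

**Proof.** For (a), minimize $\frac12\operatorname{tr}(QZ)+c^Tx$ over the convex hull of the pairs $(x,Z)=(x,xx^T)$ with $x\in[0,1]^n$. On concave QPs, the pairs with $x\in\{0,1\}^n$ suffice.

For (b), minimize $c^TZ\mathbf 1$ over the completely positive $Z$ with $\operatorname{tr}(QZ)\le0$. The value is negative exactly when some $d\ge0$ has $d^TQd=0$ and $c^Td<0$. Every nonnegative zero $d$ of a copositive form satisfies $Qd\ge0$, so Proposition 1(a) applies.

For (c), let $Z$ range over the closed convex cone of finite sums $\sum vv^T$, where $v=(\tau,x,d,s,s')$ and $\tau,s,s'\ge0$. Put $Rv\equiv(\tau b-Ax-s,\;Ad+s')$. Minimize $\sum(\tau c+Qx)^Td$ subject to $RZ=0$ and $\sum d^TQd\le0$. Both sums are linear in $Z$, and $RZ=0$ forces $Rv=0$ for each summand.

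If the QP is unbounded, Proposition 1(a) gives $x\in X$ and $d\in\mathcal D$ with $d^TQd\le0$ and $(c+Qx)^Td<0$, after moving $x$ along $d$ if necessary. Hence the value is negative. If the QP is bounded, each summand has $d^TQd=0$ and $(\tau c+Qx)^Td\ge0$. For $\tau=0$, the last inequality follows by applying Proposition 1(a) along a feasible ray with direction $x$. □

The obstacle to a lower bound is that one piece can accept a very nonconvex set of instances. For a scalar $\omega$, take $w=\omega z\in\mathbb R^2$ with $z_1=1$ and $z_2=w_1$, so that $w=(\omega,\omega^2)$. Given any compact $Y\subset\mathbb R$, the constraint $w\in\operatorname{conv}\{(a,a^2):a\in Y\}$ holds exactly when $\omega\in Y$. Thus a piece of width 4 can apply an essentially arbitrary test to one linear function of the data.

We therefore argue with measures. We construct two measures $\mu$ and $\nu$ on instances such that every narrow piece accepts at least as much of $\nu$ as of $\mu$. The set that must be accepted, however, is exponentially smaller under $\nu$ than under $\mu$. This is possible only if the accepted sets of exponentially many pieces overlap.

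## 3 A Comparison Principle

Call $Y\subseteq\mathbb R^D$ a *set of width* $N$ if

$$Y=\{\omega:(z,M(\omega)z)\in C\text{ for some }z\},$$

where $M$ is affine and $C\subseteq\mathbb R^N$ is an increasing union of compact convex sets. The instances on which a piece of width $N$ has value below a constant $\theta$ form such a set. Indeed, intersect $K$ with the ball of radius $i$ and the halfspace where the objective is at most $\theta-1/i$, project onto $(z,w)$, and take the union over $i$.

An *$N$-atom* is a function

$$g(\omega)=\rho(\omega)\exp\!\big(-\tfrac12\|L\omega+l\|^2\big),$$

where $L$ has at most $N$ rows and $\rho$ is a nonnegative polynomial of degree at most $N$.

The next theorem reduces inequalities for sets to inequalities for atoms. Its proof uses the change of variables behind the Kac-Rice formula [1]. Its role resembles that of the polynomial method in query complexity [2].

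**Theorem 3.** Let $\mu$ and $\nu$ be finite Borel measures on $\mathbb R^D$ with $\int g\,d\mu\le\int g\,d\nu$ for every $N$-atom $g$. Then $\mu(Y)\le\nu(Y)$ for every set $Y$ of width at most $N$.

**Proof.** Decreasing $N$ preserves the hypothesis, so let the width equal $N$. By monotone convergence we may take $C$ to be compact and nonempty. Then $Y$ is closed.

Write $C=\{u:l_i(u)\le0,\ i=1,2,\dots\}$, where each affine function $l_i$ has a unit gradient and vanishes somewhere on $C$. The function $\psi\equiv\sum_i2^{-i}\max(l_i,0)^3$ is nonnegative, convex and twice continuously differentiable, and its zero set is $C$. For $\lambda>0$ put

$$F_\lambda(u)\equiv\tfrac12\|u\|^2+\lambda\psi(u),\qquad v_\lambda(\omega)\equiv\min_zF_\lambda(z,M(\omega)z).$$

Let $R\equiv\max_{u\in C}\frac12\|u\|^2$. Choose a continuous $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,R]$ and 0 on $[R+1,\infty)$.

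If $\omega\in Y$, then $v_\lambda(\omega)\le R$. If $\omega\notin Y$, then $\psi$ has a positive minimum on the compact set of points $u=(z,M(\omega)z)$ with $\frac12\|u\|^2\le R+1$. In that case $v_\lambda(\omega)\ge R+1$ for large $\lambda$. Hence $\chi\circ v_\lambda$ converges pointwise to the indicator of $Y$. By dominated convergence, it suffices to prove for each $\lambda$ that

$$\int\chi\circ v_\lambda\,d\mu\le\int\chi\circ v_\lambda\,d\nu. \tag{5}$$

Fix $\lambda$ and write $F=F_\lambda$ and $M=M(\omega)$. For $u=(z,w)$ define

$$\Psi_\omega(u)\equiv\big(w-Mz,\;\nabla_zF(u)+M^T\nabla_wF(u)\big)\in\mathbb R^N .$$

The equation $\Psi_\omega(u)=(\alpha,\beta)$ says that $w=Mz+\alpha$ and that $z$ minimizes the strongly convex function $F(z,Mz+\alpha)-\beta^Tz$. Thus $\Psi_\omega$ is a bijection of $\mathbb R^N$, and $F(\Psi_\omega^{-1}(0))=v_\lambda(\omega)$.

Suppose that $D\Psi_\omega(u)\dot u=0$. Then $\dot u=(\dot z,M\dot z)$, and multiplying the second block by $\dot z^T$ gives $\dot u^T\nabla^2F(u)\dot u=0$. Hence $\dot u=0$, and $\Psi_\omega$ is a $C^1$ diffeomorphism.

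Now fix $u$ and let $\omega$ vary. Both $\Psi_\omega(u)$ and the $N\times N$ matrix $D\Psi_\omega(u)$ are affine in $\omega$. The determinant of this matrix is a polynomial of degree at most $N$ that vanishes nowhere on $\mathbb R^D$. It therefore has constant sign, and its absolute value is again a polynomial. Let $\gamma_\tau$ be the density of the normal law $\mathcal N(0,\tau^2I_N)$. It follows that

$$g_u(\omega)\equiv\gamma_\tau(\Psi_\omega(u))\,|\det D\Psi_\omega(u)|$$

is an $N$-atom.

By Tonelli's theorem, the function $f_\tau(\omega)\equiv\int\chi(F(u))g_u(\omega)\,du$ satisfies $\int f_\tau\,d\mu\le\int f_\tau\,d\nu$. A change of variables gives

$$f_\tau(\omega)=\int\chi\big(F(\Psi_\omega^{-1}(v))\big)\gamma_\tau(v)\,dv .$$

So $0\le f_\tau\le1$, and $f_\tau\to\chi\circ v_\lambda$ pointwise as $\tau\to0$. This proves (5). □

To integrate atoms against periodic functions, we use the following estimate.

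**Lemma 4.** Let $G$ be a Gaussian vector with covariance $\Gamma\succ0$, and let $\rho$ be a nonnegative polynomial of degree at most $N$. For every $\xi$,

$$\big|\mathbb E\,\rho(G)e^{\mathrm i\xi^TG}\big|\le5^Ne^{-\xi^T\Gamma\xi/4}\;\mathbb E\,\rho(G).$$

**Proof.** Assume $\xi\ne0$. Put $t\equiv(\xi^T\Gamma\xi)^{1/2}$ and $T\equiv\xi^T(G-\mathbb EG)/t$. Then $T$ is standard normal, and $\bar\rho(T)\equiv\mathbb E[\rho(G)\mid T]$ is a nonnegative polynomial of degree at most $N$.

The orthonormal Hermite polynomials satisfy $\mathbb E\,H_a(T)e^{\mathrm itT}=(\mathrm it)^ae^{-t^2/2}/\sqrt{a!}$. Expanding $\bar\rho$ in this basis and applying the Cauchy-Schwarz inequality gives

$$\big|\mathbb E\,\bar\rho(T)e^{\mathrm itT}\big|\le\|\bar\rho\|_2\,e^{-t^2/2}\Big(\sum_{a\le N}\frac{t^{2a}}{a!}\Big)^{1/2}\le\|\bar\rho\|_2\,2^{N/2}e^{-t^2/4}.$$

Here the norms are Gaussian $L^p$ norms. Gaussian hypercontractivity [14, Chapters 9 and 11] states that $\|\bar\rho\|_4\le3^{N/2}\|\bar\rho\|_2$ for polynomials of degree at most $N$. Together with Hölder's inequality $\|\bar\rho\|_2\le\|\bar\rho\|_1^{1/3}\|\bar\rho\|_4^{2/3}$, it yields $\|\bar\rho\|_2\le3^N\|\bar\rho\|_1$. Finally, $\|\bar\rho\|_1=\mathbb E\rho(G)$ and $3\sqrt2<5$. □

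## 4 The General Lower Bound

All our applications reduce to one task: deciding whether a short system of linear equations has an approximate solution in a given finite set. Throughout this section, $n,\ell,h,j,N$ are positive integers with

$$n\ge32,\qquad \ell\le n,\qquad j\le h<n,\qquad 16N\le jh. \tag{6}$$

Let $S\subseteq\{1\}\times\{0,\dots,n\}^{\ell-1}$ be nonempty, and define

$$Y(\eta)\equiv\{B\in\mathbb R^{h\times\ell}:\|Bs\|_\infty\le\eta\text{ for some }s\in S\},\qquad\delta\equiv n^{-5}|S|^{-1/h}.$$

We state the result for a sequence of sets in order to accommodate a penalty parameter later.

**Theorem 5.** Let each of $Y_1,Y_2,\dots\subseteq\mathbb R^{h\times\ell}$ be a union of $P$ sets of width at most $N$. Suppose that every point of $Y(\delta/n)$ lies in all but finitely many $Y_\kappa$, and that every point outside $Y(\delta)$ lies in only finitely many. Then

$$P\ge n^{-17h}\,|S|^{1-j/h}.$$

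### 4.1 The two measures

Under $\mu$, the entries of $B$ are independent normal variables with mean 0 and standard deviation $\sigma\equiv2n^4$. Under $\nu$, most rows of $B$ will lie near a hidden low-dimensional subspace, modulo integers. This idea is adapted from the low-rank-plus-noise matrices of lattice cryptography [10]. The Fourier argument below is a weighted version of the smoothing of lattices by Gaussians [13].

Let $H$ be a random $(h+1)\times\ell$ matrix. Its first row is $(1,0,\dots,0)$, and its other entries are independent and uniform on $\{1,\dots,n\}$. Its operator norm is at most $n^2$.

For fixed $H$, let $\Theta_H$ be the density on $\mathbb R^\ell/\mathbb Z^\ell$ of

$$H^T\alpha+\zeta\pmod{\mathbb Z^\ell}.$$

Here $\alpha$ is uniform on $[0,1)^{h+1}$. The vector $\zeta$ is independent of $\alpha$ and has a smooth density supported in $\|\zeta\|_\infty\le\delta/n^2$. We view $\Theta_H$ as a smooth periodic function on $\mathbb R^\ell$. Its Fourier coefficient at $v\in\mathbb Z^\ell$ has modulus at most 1 and vanishes unless $Hv=0$.

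For $I\subseteq\{1,\dots,h\}$ put $W_{I,H}(B)\equiv\prod_{i\in I}\Theta_H(B_{i\bullet})$, where $B_{i\bullet}$ is the $i$-th row. Let $\Lambda_{I,H}$ be the lattice of integer $h\times\ell$ matrices whose rows lie in $\ker H$ and vanish outside $I$. Then

$$W_{I,H}(B)=\sum_{V\in\Lambda_{I,H}}a_Ve^{2\pi\mathrm i\langle V,B\rangle},\qquad a_0=1,\quad|a_V|\le1, \tag{7}$$

and the series converges absolutely. Define the finite measure

$$d\nu\equiv4\sum_{|I|=h-j}\mathbb E_H[W_{I,H}]\;d\mu .$$

**Lemma 6.** Every $N$-atom $g$ satisfies $\int g\,d\mu\le\int g\,d\nu$.

**Proof.** Let $g$ have polynomial factor $\rho$ and matrix $L$. The measure $g\,d\mu$ is a constant multiple of $\rho$ times a Gaussian measure with covariance $\sigma^2\Sigma$, where $\Sigma\equiv(\mathrm{Id}+\sigma^2L^TL)^{-1}$. Let $G$ be a centered Gaussian $h\times\ell$ matrix with covariance $\Sigma$.

*Step 1: choice of $I$.* We choose rows $i_1,\dots,i_{h-j}$ in turn. At step $t$, condition $G$ on the rows already chosen. The covariance of the remaining rows is the inverse of a principal submatrix of $\mathrm{Id}+\sigma^2L^TL$. It therefore equals $\mathrm{Id}-\Pi$, where $0\preceq\Pi\preceq\mathrm{Id}$ and $\operatorname{rank}\Pi\le N$. In particular, $\operatorname{tr}\Pi\le N$.

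More than $j$ rows remain. So one of them, which we call $i_t$, has a conditional covariance $\Sigma_t\preceq\mathrm{Id}$ with

$$\operatorname{tr}(\mathrm{Id}-\Sigma_t)\le N/j\le h/16 .$$

Let $U_t\subseteq\mathbb R^\ell$ be spanned by the eigenvectors of $\Sigma_t$ with eigenvalues below $1/2$. Then $\dim U_t\le h/8$. Put $I\equiv\{i_1,\dots,i_{h-j}\}$. None of these choices depends on $H$.

*Step 2: most $H$ are good.* Call $H$ *good* if $\|Hu\|\ge\|u\|/n$ for every $t$ and every $u\in U_t$.

A unit vector $u$ has a coordinate of modulus at least $n^{-1/2}>4/n$. Fix all entries of a random row of $H$ except the one that multiplies this coordinate. At most one value of that entry puts the inner product with $u$ in $[-2/n,2/n]$. Hence $\Pr(\|Hu\|\le2/n)\le n^{-h}$.

The unit sphere of $U_t$ has an $n^{-3}$-net with at most $(1+2n^3)^{h/8}\le n^{h/2}$ points. With probability at least $1-hn^{-h/2}\ge1/2$, all points of all these nets satisfy $\|Hu\|>2/n$. Since $\|H\|\le n^2$, the matrix $H$ is then good.

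*Step 3: the lattice has no short vector.* Let $H$ be good and let $v\in\ker H$. Write $v=u+u'$ with $u\in U_t$ and $u'\perp U_t$. Then $\|u\|\le n\|Hu\|=n\|Hu'\|\le n^3\|u'\|$, so

$$v^T\Sigma_tv\ge\tfrac12\|u'\|^2\ge\|v\|^2/(4n^6). \tag{8}$$

Define a norm by $\|V\|_*^2\equiv\sigma^2\operatorname{Var}\langle V,G\rangle$. For nonzero $V\in\Lambda_{I,H}$, let $t$ be the last index for which $v\equiv V_{i_t\bullet}$ is nonzero. The variance of $\langle V,G\rangle$ is at least its conditional variance given rows $i_1,\dots,i_{t-1}$, which is $v^T\Sigma_tv$. As $v$ is a nonzero integer vector, (8) gives $\|V\|_*\ge n$.

*Step 4: summing the Fourier series.* The open $\|\cdot\|_*$-balls of radius $n/2$ about the lattice points are disjoint. So for each integer $a\ge1$, at most $(2a+3)^{h\ell}\le5^{an^2}$ lattice points satisfy $an\le\|V\|_*<(a+1)n$. Apply Lemma 4 with $\xi=2\pi V$ to each nonconstant term of (7). Since $N\le n^2$,

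$$\Big|\int gW_{I,H}\,d\mu-\int g\,d\mu\Big|\le\sum_{a\ge1}\big(25e^{-\pi^2}\big)^{an^2}\int g\,d\mu\le\frac12\int g\,d\mu .$$

Thus $\int gW_{I,H}\,d\mu\ge\frac12\int g\,d\mu$ for good $H$. Good $H$ have probability at least $1/2$, and all terms in the definition of $\nu$ are nonnegative. The lemma follows. □

### 4.2 Counting the pieces

**Lemma 7.** We have $\mu(Y(\delta/n))\ge\frac12n^{-12h}$ and $\nu(Y(\delta))\le2^{h+3}n^{4h}|S|^{-(1-j/h)}$.

**Proof.** Put $\eta\equiv\delta/n$. Under $\mu$, the variable $B_{i\bullet}s$ is centered normal with standard deviation between 1 and $2n^{11/2}$. Since $\eta\le1$ and $n\ge32$, it lies in $[-\eta,\eta]$ with probability at least $\eta/n^6$.

Distinct $s,s'\in S$ are linearly independent, so their Gram determinant is a positive integer. The joint density of $(B_{i\bullet}s,B_{i\bullet}s')$ is therefore at most $1/(2\pi\sigma^2)$. Hence both lie in $[-\eta,\eta]$ with probability at most $\eta^2$. Bonferroni's inequality and the identity $|S|\eta^h=n^{-6h}$ give

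$$\mu(Y(\eta))\ge|S|(\eta/n^6)^h-\tfrac12|S|^2\eta^{2h}=\tfrac12n^{-12h}.$$

For the second bound, fix $I$ and $H$. By Poisson summation, each entry of $B$ modulo 1 has density at most $1+\sigma^{-2}$ under $\mu$. So the whole matrix modulo 1 has density at most 2. Consequently, $\int_{Y(\delta)}W_{I,H}\,d\mu$ is at most twice the probability that some $s\in S$ satisfies

$$\operatorname{dist}\big((H^T\alpha^i+\zeta^i)^Ts,\ \mathbb Z\big)\le\delta\qquad\text{for all }i\in I,$$

where the $(\alpha^i,\zeta^i)$ are independent copies of $(\alpha,\zeta)$.

Since $|(\zeta^i)^Ts|\le\delta$, this condition implies $\operatorname{dist}((\alpha^i)^THs,\mathbb Z)\le2\delta$ for all $i\in I$. The new condition depends on $s$ only through $Hs$, which takes at most $(n^3+1)^h\le n^{4h}$ values. The first coordinate of $Hs$ is 1, so $(\alpha^i)^THs$ is uniform modulo 1. The probability is therefore at most $n^{4h}(4\delta)^{h-j}$. Now use $4\delta\le|S|^{-1/h}$ and sum over at most $2^h$ sets $I$. □

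**Proof of Theorem 5.** Theorem 3 and Lemma 6 apply to each of the $P$ sets that make up $Y_\kappa$. Hence $\mu(Y_\kappa)\le P\,\nu(Y_\kappa)$. Both measures are finite, so Fatou's lemma gives

$$\mu(Y(\delta/n))\le\liminf_\kappa\mu(Y_\kappa)\le P\limsup_\kappa\nu(Y_\kappa)\le P\,\nu(Y(\delta)).$$

Lemma 7 and the inequality $2^{h+4}\le n^h$ complete the proof. □

**Corollary 8.** If $N=o(n^2/\log^2n)$, there is a positive integer $h=o(n/\log n)$, depending only on $n$ and $N$, with the following property. For any $\ell\le n$ and any $S$ and $Y_\kappa$ as in Theorem 5,

$$\log P\ge(1-o(1))\log|S|-o(n).$$

**Proof.** Choose $h\to\infty$ with $h=o(n/\log n)$ and $N=o(h^2)$. Put $j\equiv\lceil16N/h\rceil=o(h)$. Then (6) holds for large $n$. □

## 5 Specialization to the Unboundedness of QPs

We first place $B$ in the constraint matrix of (1). The resulting bound applies to the task of the LPCC (3), even under the copositivity assumption of [11, Corollary 4].

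**Theorem 9.** Fix an integer $r\ge3$, let $n$ be even, and let $m=rn/2$. Suppose that a formulation of width $o(n^2/\log^2n)$ decides unboundedness of the feasible QPs (1) for which $\mathcal D\subseteq\mathbb R^n_+$ and $Q$ is copositive on $\mathcal D$. Then it has at least $r^{(1-o(1))n/2}$ pieces. For $r=3$ and large $n$, an LPCC of this kind has at least $0.528m$ complementary pairs.

**Proof.** Take $h$ from Corollary 8. Put $J\equiv n/2-2h$, $\ell\equiv J+1$ and $S\equiv\{1\}\times\{1,\dots,r\}^J$. Let $\Delta$ be the $r$-gon with vertices $(a,a^2)$ for $a=1,\dots,r$. On $\Delta$ we have $v-u^2\ge0$, with equality exactly at the vertices.

The QP has variables $x_0\in\mathbb R$, $u,v\in\mathbb R^J$ and padding variables $y\in\mathbb R^{4h-1}$:

$$\begin{array}{ll}\text{minimize}&\displaystyle\sum_{i=1}^J(x_0v_i-u_i^2)-x_0\\ \text{subject to}&(u_i,v_i)\in x_0\Delta\quad(i=1,\dots,J),\qquad x_0\ge0,\quad y\ge0,\\ &-\delta x_0\mathbf 1\le B(x_0,u)\le\delta x_0\mathbf 1 .\end{array}$$

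Each polygon condition consists of $r$ homogeneous linear inequalities. There are thus $n$ variables and $rJ+6h\le m$ constraints, and we repeat a constraint to reach $m$. The feasible set is a cone in $\mathbb R^n_+$ on which the quadratic term is nonnegative. So the QP belongs to the stated class for every $B$.

If $B\in Y(\delta)$, some feasible point has $x_0=1$ and a zero quadratic term. The objective is unbounded on the ray through that point.

Suppose instead that $B\notin Y(\delta)$. The feasible pairs $(u,v)$ with $x_0=1$ form a compact set, possibly empty, on which the quadratic term is positive. So for some $\varepsilon>0$, the objective is at least $\varepsilon x_0^2-x_0$ at all feasible points with $x_0>0$. It is 0 when $x_0=0$. Hence the QP is bounded below.

The data are affine in $B$. A formulation with $P$ pieces therefore writes $Y(\delta)$ as a union of $P$ sets of width $o(n^2/\log^2n)$. Corollary 8, with $Y_\kappa=Y(\delta)$ for all $\kappa$, gives $\log P\ge(1-o(1))(n/2)\log r$. For $r=3$, note that $n/2=m/3$ and $(\log3)/3>0.528$. □

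## 6 Simply Constrained QPs

When the feasible set is fixed, $B$ must enter through a squared residual in the objective. The data are then quadratic in $B$. A bound on the multiplicity lets us restore affine dependence.

**Lemma 10.** Let $h\le\ell$. Fix a quadratic function $f$, matrices $E$ and $R$, and a scalar $\theta$. For $B\in\mathbb R^{h\times\ell}$ define $(c_0,c,Q)$ by

$$c_0+c^Tx+\tfrac12x^TQx=f(x)+\|(BE+R)(1,x)\|^2 .$$

Given a piece of multiplicity $k$, the matrices $B$ for which its value at $(Q,c)$ is less than $\theta-c_0$ form a set of width at most $4(2k+1)\ell$.

**Proof.** The bordered matrix $\begin{pmatrix}2c_0&c^T\\c&Q\end{pmatrix}$ equals a constant matrix plus $2(BE+R)^T(BE+R)$. Its products with the $2k+1$ vectors $(t_i,x^i)$, $(0,x^i)$ and $(1,0)$ contain $Qx^i+t_ic$, $c^Tx^i$ and $2c_0$.

For each such vector $v$, introduce the variables

$$s=Ev,\qquad u=Bs,\qquad u'=u+Rv,\qquad s'=B^Tu' .$$

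The product is then a fixed linear function of $(v,u',s')$. Only the second and fourth equations involve $B$. They are linear in $B$ and contribute $2(h+\ell)\le4\ell$ to the width. All other equations, and the original variables, can be absorbed into the data-independent part of the piece. Finally, add $c_0$ to the objective. □

To keep $\ell$ small, we pack several coordinates into one integer. Put $\ell\equiv1+\lceil n/\lfloor\log_3n\rfloor\rceil$. Pad a vector $x$ of dimension at most $n$ with zeros, and split it into $\ell-1$ blocks of length $\lfloor\log_3n\rfloor$. Define $s(x_0,x)\in\mathbb R^\ell$ to have first coordinate $x_0$ and, for each block $(\xi_0,\xi_1,\dots)$, a coordinate $\sum_a2\cdot3^a\xi_a$. The map $s$ is linear. Moreover, $s(1,\cdot)$ sends the vectors with entries in $\{0,\frac12,1\}$ injectively into $\{1\}\times\{0,\dots,n\}^{\ell-1}$.

In the rest of this section, $k=o(n/\log n)$ and $N\equiv4(2k+1)\ell=o(n^2/\log^2n)$. We take $h$ from Corollary 8, so $h\le\ell\le n$ for large $n$.

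We require the formulations to be correct only on *normalized* instances, meaning that all entries of $Q$ and $c$ lie in $[-1,1]$. The bounds therefore also cover big-$M$ formulations with fixed constants that are valid on this range.

### 6.1 Bounded-variable QPs

**Theorem 11.** Let $X=[0,1]^n$, and consider formulations of multiplicity $o(n/\log n)$.

(a) Computing the optimal value on the normalized concave QPs requires at least $2^{(1-o(1))n}$ pieces.

(b) For large $n$, computing the optimal value on all normalized QPs requires at least $2.06^n$ pieces, and hence at least $1.04n$ complementary pairs or binary variables.

**Proof.** Let $f$ be a quadratic function that is nonnegative on the box and whose zero set $\mathcal Z$ in the box is a nonempty subset of $\{0,\frac12,1\}^n$. Put $S\equiv\{s(1,x):x\in\mathcal Z\}$, so that $|S|=|\mathcal Z|$. For $\kappa=1,2,\dots$ define $(c_0,c,Q)$ by

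$$c_0+c^Tx+\tfrac12x^TQx=\kappa^{-2}\big(\kappa f(x)+\|Bs(1,x)\|^2\big). \tag{9}$$

Let $Y_\kappa$ be the set of $B$ for which the formulation has value less than $\kappa^{-2}\delta^2-c_0$. By Lemma 10, $Y_\kappa$ is a union of $P$ sets of width at most $N$, where $P$ is the number of pieces.

Fix $B$. For large $\kappa$ the instance (9) is normalized. It is also concave if $f$ has a negative definite Hessian. Whenever the formulation is correct on it,

$$B\in Y_\kappa\iff\min_{x\in[0,1]^n}\big(\kappa f(x)+\|Bs(1,x)\|^2\big)<\delta^2 .$$

If $B\in Y(\delta/n)$, a point of $\mathcal Z$ gives a value of at most $h\delta^2/n^2<\delta^2$. If $B\notin Y(\delta)$, the compact set $\{x\in[0,1]^n:\|Bs(1,x)\|\le\delta\}$ misses $\mathcal Z$. Then $f$ is bounded away from 0 on that set, and the minimum is at least $\delta^2$ for large $\kappa$. Corollary 8 thus gives

$$\log P\ge(1-o(1))\log|\mathcal Z|-o(n). \tag{10}$$

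For (a), take $f(x)=\sum_ix_i(1-x_i)$, whose zero set is $\{0,1\}^n$.

For (b), consider on $[0,1]^{17}$ the function

$$\phi(y)\equiv2\xi^2+\sum_{i=1}^{17}y_i(1-y_i)-\tfrac14,\qquad\text{where }\xi\equiv\mathbf 1^Ty-\tfrac{17}2 .$$

If $|\xi|\ge\frac12$, then $\phi\ge\frac14$. For fixed $\xi$ with $|\xi|<\frac12$, the strictly concave sum can attain its minimum only at vertices of the corresponding slice of the cube. Each vertex has eight zeros, eight ones and one coordinate $\frac12+\xi$. The sum equals $\frac14-\xi^2$ there, so $\phi\ge\xi^2$ on the slice.

Hence $\phi\ge0$, and its zeros are the vectors with eight zeros, eight ones and one entry $\frac12$. Their number is

$$17\binom{16}{8}=218790>2.06^{17}.$$

Let $f$ be the sum of $\phi$ over $\lfloor n/17\rfloor$ disjoint blocks of variables, plus the squares of the remaining variables. Then (10) proves (b). □

By Proposition 1(c), $2^n$ pieces suffice in (a) with multiplicity 1. Hence any $o(n/\log n)$ further products with $Q$, combined with arbitrary data-independent convex constraints, can save only $o(n)$ pairs.

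### 6.2 Nonnegatively constrained, copositive QPs

**Theorem 12.** Let $X=\mathbb R^n_+$. A formulation of multiplicity $o(n/\log n)$ that decides unboundedness on the normalized QPs with copositive $Q$ has at least $3^{(1-o(1))n/3}$ pieces. For large $n$, an LPCC of this kind has at least $0.528n$ complementary pairs.

**Proof.** Put $J\equiv\lfloor(n-1-2h)/3\rfloor$. The nonnegative variables are $x_0$, triples $y=(y^1,\dots,y^J)$, vectors $u,u'\in\mathbb R^h$, and a padding vector $v$ with at most two entries. Let $S$ consist of the $3^J$ vectors $s(1,y)$ in which every $y^i$ is a coordinate unit vector. Define the quadratic form

$$\begin{aligned}\Phi_B\equiv{}&\sum_{i=1}^J\big[(\mathbf 1^Ty^i-x_0)^2+y^i_1y^i_2+y^i_1y^i_3+y^i_2y^i_3\big]+\|v\|^2\\&+\|u+u'-2\delta x_0\mathbf 1\|^2+\|Bs(x_0,y)+\delta x_0\mathbf 1-u\|^2 .\end{aligned}$$

Every term is nonnegative on the orthant, so $\Phi_B$ is copositive. Its only nonnegative zero with $x_0=0$ is the origin. A nonnegative point with $x_0=1$ is a zero exactly when each $y^i$ is a coordinate unit vector, $v=0$, $u+u'=2\delta\mathbf 1$ and $Bs(1,y)=u-\delta\mathbf 1$. Such a point exists if and only if $B\in Y(\delta)$.

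Consider the objective $\kappa^{-2}(\Phi_B-x_0)$. If $B\in Y(\delta)$, it is unbounded on the ray through a zero with $x_0=1$. Otherwise $\Phi_B$ is strictly copositive, and the objective is bounded below.

Let $Y_\kappa$ be the set of $B$ for which the formulation has a negative value on this instance. Lemma 10 applies with $c_0=\theta=0$. For fixed $B$ and large $\kappa$ the instance is normalized, so $B\in Y_\kappa$ exactly when $B\in Y(\delta)$. Corollary 8 completes the proof, because $J=(1-o(1))n/3$. □

## 7 Concluding Remarks

We have studied how far the number of disjunctions in the LPCC approach can be reduced by formulations that depend affinely on the data. The results are as follows:

- measure inequalities for the instances accepted by a convex program of width $N$ reduce to inequalities for Gaussian functions times polynomials of degree $N$ (Theorem 3);
- at width $o(n^2/\log^2n)$ and $m=3n/2$, the $2m$ pairs of the LPCC (3) are within a factor of 4 of the minimum for large $n$ (Theorem 9), and the same holds for the copositive LPCC at multiplicity $o(n/\log n)$ (Theorem 12);
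- at multiplicity $o(n/\log n)$, $n$ pairs are asymptotically optimal for concave box-constrained QPs, and for large $n$ they are too few for general ones (Theorem 11);
- the restrictions on width and multiplicity cannot be relaxed by more than their logarithmic factors (Proposition 2).

These are bounds on formulations, not on running times. They do not cover unbounded integer variables, or preprocessing that is nonlinear in the data, such as selecting cuts by the signs of minors.

Two questions remain open. The first is the exact growth rate of the number of pieces for general box-constrained QPs at multiplicity $o(n/\log n)$, which lies between $2.06^n$ and $3^n$. The second is whether Theorems 11 and 12 hold when only the width is restricted.
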